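\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{One Side Suffices: A Short Proof that\\ Linear Ensembles Cancel Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language-model watermark can be modelled as a random perturbation of the next-token logits. \citet{wash} proved that the average of $N$ independently perturbed distributions is within $O(\sqrt{\log(|\V|/\beta)/N}+\eta^2)$ of the unperturbed one in $\ell_\infty$, with probability at least $1-\beta$. Here $\V$ is the vocabulary and $\eta^2$ bounds the variance of the perturbations. We give a simpler proof under the same assumptions. A single one-sided tail bound on log-likelihood ratios shows that every token keeps almost all of its probability. Since total probability is conserved, no token can gain much either. The argument needs neither an expansion of the softmax quotient nor a separate estimate of the ensemble's bias, and it gives the same rate in total variation.
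\end{abstract}

\section{Introduction}

Many watermarks for language models work by changing the logits according to a secret key \citep{kgw}. What happens when a user averages the predictions of several providers whose keys are independent? The main theorem of \citet[Theorem~2.3]{wash}, which underlies their attack WASH, gives the answer for bounded, zero-mean perturbations. The average approaches the unwatermarked distribution at rate $N^{-1/2}$, up to an error of second order in the perturbation.

Most of the work in their proof comes from normalisation. A watermarked probability is a quotient of two dependent random variables, so zero-mean logits do not give unbiased probabilities. To control the bias, \citet{wash} bound both numerator and denominator from above and below, and then estimate the resulting cross terms.

Two observations make this calculation unnecessary. First, the logarithm turns the quotient into a difference. The expected log-likelihood ratio is therefore the same for every token, and equals the expected log-normaliser. Second, a lower bound on the ensemble is enough: a probability distribution that dominates $(1-\varepsilon)p^*$ is within $\varepsilon$ of $p^*$. The inequality $e^{-y}\ge 1-y$ leads directly from the first observation to the second. Our contributions are as follows.

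\begin{enumerate}
\item We prove the theorem of \citet{wash} in three steps of a few lines each (Appendix~\ref{app:main}). No result of that paper is used.
\item The same lines give a stronger conclusion: a multiplicative lower bound for every token, and hence a bound in total variation (Theorem~\ref{thm:main}).
\item We show that the argument also covers their extension to groups of dependent providers (Appendix~\ref{app:group}).
\end{enumerate}

\section{Methodology}

Let $\V$ be a finite vocabulary. The theorem concerns an arbitrary fixed context, which we leave out of the notation. For distributions $p,q$ on $\V$ and a function $f:\V\to\mathbb R$, write
\[
\Var_p(f)=\sum_u p(u)\Bigl(f(u)-\sum_v p(v)f(v)\Bigr)^2,
\qquad
\TV(p,q)=\max_{A\subseteq\V}|p(A)-q(A)|.
\]
Taking $A$ to be a single token shows that $\|p-q\|_\infty\le\TV(p,q)$.

\subsection{Problem Formulation}

The model and the hypotheses are those of \citet[Definition~2.1 and Assumption~2.2]{wash}.

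\begin{definition}[Consensus and Watermarked Distributions]
Fix a distribution $p^*$ on $\V$, called the consensus. Provider $i\in\{1,\dots,N\}$ draws a random function $\delta_i:\V\to\mathbb R$ and outputs
\[
p_i(v)=\frac{p^*(v)e^{\delta_i(v)}}{Z_i},
\qquad
Z_i=\sum_u p^*(u)e^{\delta_i(u)}.
\]
\end{definition}

\begin{assumption}[Unbiased Perturbations]\label{ass:main}
There are constants $0<\xi\le1$ and $\eta\ge0$ such that the following hold for all $i$ and $v$.

\textbf{(a) Bounded Magnitude:} $|\delta_i(v)|\le\xi$.

\textbf{(b) Independence:} the functions $\delta_1,\dots,\delta_N$ are independent.

\textbf{(c) Zero Mean:} $\E[\delta_i(v)]=0$.

\textbf{(d) Bounded Expected Variance:} $\E[\Var_{p^*}(\delta_i)]\le\eta^2$.
\end{assumption}

The providers need not be identically distributed, and the coordinates of each $\delta_i$ may depend on one another in any way.

\subsection{Watermark Removal via a One-Sided Bound}

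The linear ensemble is $\bar p_N=\frac1N\sum_{i=1}^N p_i$.

\begin{theorem}[Convergence to the Consensus]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds. Let $0<\beta<1$, and put
\[
\varepsilon=2\xi\sqrt{\frac{2\log(|\V|/\beta)}{N}}+2\eta^2.
\]
With probability at least $1-\beta$, we have $\bar p_N(v)\ge(1-\varepsilon)p^*(v)$ for all $v\in\V$, and
\[
\|\bar p_N-p^*\|_\infty\le\TV(\bar p_N,p^*)\le\varepsilon.
\]
\end{theorem}

Since $\xi\le1$, this gives $\|\bar p_N-p^*\|_\infty\lesssim\sqrt{\log(|\V|/\beta)/N}+\eta^2$ with an absolute constant. That is Theorem~2.3 of \citet{wash}, where the failure probability is called $\delta$.

\begin{proof}[Proof Sketch]
Write $p_i(v)=p^*(v)e^{-L_i(v)}$, where $L_i(v)=\log Z_i-\delta_i(v)$. For each token, these variables are independent and bounded, with means $\E[\log Z_i]\le2\eta^2$. By Hoeffding's inequality, with probability at least $1-\beta$ their average is at most $\varepsilon$ for all tokens. Then $e^{-y}\ge1-y$ gives $\bar p_N\ge(1-\varepsilon)p^*$, so no set of tokens loses more than $\varepsilon$ of mass. No set gains more than $\varepsilon$ either, since its gain is the loss of its complement. Appendix~\ref{app:main} contains the complete proof.
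\end{proof}

\subsection{Comparison with the Earlier Proofs}

We know of two earlier proofs, both in \citet{wash}. One is the five-step argument of their Appendix~A. The other is their Appendix~B, specialised to zero group bias, which estimates an exact remainder for the softmax quotient term by term. Both split the error at the mean of $\bar p_N$ and bound each part in absolute value. Table~\ref{tab:compare} compares the estimates in the first and shorter of these with ours.

\begin{table}[ht]
\centering
\caption{Estimates used in the two proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
\textbf{Estimate} & \textbf{Wu et al., Appendix A} & \textbf{This paper}\\
\midrule
Second-order upper bound on $Z_i$ & yes & yes\\
Second-order upper bound on $p_i(v)$ & yes & no\\
Lower bound on $p_i(v)$ & expanding the quotient & $e^{-y}\ge1-y$\\
Cross term $\delta_i(v)\Var_{p^*}(\delta_i)$ & yes & no\\
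Per-token moment $p^*(v)\E[\delta_i(v)^2]$ & yes & no\\
Bias $\|\E\bar p_N-p^*\|_\infty$ & yes & no\\
Hoeffding's inequality and a union bound & two tails & one tail\\
\midrule
Distance controlled & $\ell_\infty$ & total variation\\
\bottomrule
\end{tabular}
\end{table}

One small point concerns constants. Their Appendix~A applies $e^y\le1+y+y^2$ to a centred perturbation, which is bounded only by $2\xi$, and this inequality fails at $y=2$. We use $e^y\le1+y+2y^2$, which covers all $\xi\le1$. Remark~\ref{rem:constants} shows that the explicit bound at the end of their proof nevertheless holds on this whole range.

\section{Related Works}

\textbf{Mixing Watermarked Models.} The closest work is \citet{wash}, to whom the model, the $\ell_\infty$ theorem and its grouped extension are due. From their proof we keep the quadratic upper bound on the centred normaliser, and the use of the inequality of \citet{hoeffding} with a union bound. What we change is the quantity that is concentrated, and we bound it on one side only. \citet{li} studies a different question about mixtures of watermarked models, namely how many tokens a detector needs.

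\textbf{Opinion Pools and One-Sided Bounds.} The ideas that we combine are classical. Under Assumption~\ref{ass:main}(c), $p^*$ is the normalised geometric mean of the random distribution $p_i$, and $\E[\log Z_i]=\E[\mathrm{KL}(p^*\|p_i)]$. This link between the normaliser of a logarithmic opinion pool and an average divergence appears in \citet{heskes}. Bounding a mixture from below through the average logarithm of its components is the arithmetic--geometric mean inequality, used for mixtures by \citet{nielsen}, among others. Our last step is the fact that separation distance dominates total variation \citep{aldous}. Deterministic bounds on the likelihood ratio and the divergence in terms of the range of a logit perturbation can be found in \citet[Lemma~1]{wuxu}.

\section{Conclusion}

The convergence of a linear ensemble follows from a bound on one number per provider, its expected log-normaliser. This number limits how much probability any token can lose, and conservation of mass supplies the other direction. The resulting proof is shorter than the earlier ones and controls all sets of tokens at once.

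\section*{Impact Statement}

This note simplifies the analysis of a published attack and introduces no new one. Like the original theorem, our result concerns a single context fixed in advance. It does not by itself show that a long generated text escapes detection.

\begin{thebibliography}{9}

\bibitem[Aldous and Diaconis(1987)]{aldous}
D.~Aldous and P.~Diaconis.
Strong uniform times and finite random walks.
\emph{Advances in Applied Mathematics}, 8:69--97, 1987.

\bibitem[Heskes(1997)]{heskes}
T.~Heskes.
Selecting weighting factors in logarithmic opinion pools.
In \emph{Advances in Neural Information Processing Systems 10}, 1997.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kirchenbauer et~al.(2023)]{kgw}
J.~Kirchenbauer, J.~Geiping, Y.~Wen, J.~Katz, I.~Miers, and T.~Goldstein.
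A watermark for large language models.
In \emph{ICML}, 2023.

\bibitem[Li(2026)]{li}
J.~Li.
Superposition and dilution of language-model watermarks under multi-teacher distillation.
arXiv:2612.19098, 2026.

\bibitem[Nielsen and Sun(2016)]{nielsen}
F.~Nielsen and K.~Sun.
Guaranteed bounds on the Kullback--Leibler divergence of univariate mixtures using piecewise log-sum-exp inequalities.
arXiv:1606.05850, 2016.

\bibitem[Wu and Xu(2026)]{wuxu}
L.~Wu and B.~C. Xu.
Behavioral consistency in machine learning.
arXiv:2606.07581, 2026.

\bibitem[Wu et~al.(2026)]{wash}
Z.~Wu, G.~Gong, Q.~Zhu, Y.~Chen, and R.~Zhao.
Linear ensembles wash away watermarks: On the fragility of distributional perturbations in LLMs.
In \emph{ICML}, 2026. arXiv:2605.30501.

\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}\label{app:main}

We use two standard facts. The exponential series gives
\begin{equation}\label{eq:exp}
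e^y\le1+y+2y^2\qquad\text{for }|y|\le2,
\end{equation}
because $\sum_{k\ge2}2^{k-2}/k!=(e^2-3)/4<2$. The inequality of \citet[Theorem~2]{hoeffding} gives, for independent $X_1,\dots,X_N$ with $|X_i|\le c$ and $\E[X_i]\le\mu$, and for $0<\alpha<1$,
\begin{equation}\label{eq:hoeffding}
\mathbb P\biggl(\frac1N\sum_{i=1}^N X_i>\mu+c\sqrt{\frac{2\log(1/\alpha)}{N}}\biggr)\le\alpha.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L_i(v)=\log Z_i-\delta_i(v)$, so that $p_i(v)=p^*(v)e^{-L_i(v)}$. By (a), we have $e^{-\xi}\le Z_i\le e^{\xi}$, and so $|L_i(v)|\le2\xi$.

\medskip\noindent\textbf{Step 1: The mean of the log-ratio.}
Let $m_i=\sum_u p^*(u)\delta_i(u)$. Since $|\delta_i(u)-m_i|\le2$, inequality~\eqref{eq:exp} gives
\[
\log Z_i-m_i
=\log\sum_u p^*(u)e^{\delta_i(u)-m_i}
\le\log\bigl(1+2\Var_{p^*}(\delta_i)\bigr)
\le2\Var_{p^*}(\delta_i).
\]
Both $\delta_i(v)$ and $m_i$ have mean zero by (c). Hence $\E[L_i(v)]=\E[\log Z_i-m_i]\le2\eta^2$ by (d).

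\medskip\noindent\textbf{Step 2: No token loses much.}
By (b), we may apply~\eqref{eq:hoeffding} to $X_i=L_i(v)$, with $c=2\xi$, $\mu=2\eta^2$ and $\alpha=\beta/|\V|$. By a union bound, with probability at least $1-\beta$ every token satisfies $\frac1N\sum_iL_i(v)\le\varepsilon$. On this event, $e^{-y}\ge1-y$ gives
\[
\bar p_N(v)=p^*(v)\cdot\frac1N\sum_{i=1}^N e^{-L_i(v)}\ge(1-\varepsilon)\,p^*(v)
\qquad\text{for all }v\in\V.
\]

\medskip\noindent\textbf{Step 3: Conservation of mass.}
Summing over any $A\subseteq\V$ gives $p^*(A)-\bar p_N(A)\le\varepsilon$. The same inequality for $\V\setminus A$ reads $\bar p_N(A)-p^*(A)\le\varepsilon$. Thus $\TV(\bar p_N,p^*)\le\varepsilon$.
\end{proof}

\begin{remark}[The original constants]\label{rem:constants}
The theorem of \citet{wash} is stated up to a constant factor, but their proof ends with the explicit $\ell_\infty$ bound $\sqrt{2\log(2|\V|/\beta)/N}+2\eta^2$. This follows too. Step~1 and $e^{-y}\ge1-y$ give $\E\bar p_N\ge(1-2\eta^2)p^*$, so $\|\E\bar p_N-p^*\|_\infty\le2\eta^2$ as in Step~3. Now apply~\eqref{eq:hoeffding} to $X_i=\pm(p_i(v)-\E[p_i(v)])$, with $c=1$, $\mu=0$ and $\alpha=\beta/(2|\V|)$, and take a union bound over tokens and signs.
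\end{remark}

\section{Extension to Grouped Providers}\label{app:group}

\citet[Appendix~B]{wash} also allow the providers in a group to share a latent variable and a bias. Their hypotheses imply the following one, with $W$ the list of all the latent variables.

\begin{assumption}[Conditionally Independent Perturbations]\label{ass:group}
The functions $\delta_i$ satisfy $\|\delta_i\|_\infty\le1$ and are independent given a random variable $W$. With $b_i=\E[\delta_i\mid W]$, they satisfy $\E[\Var_{p^*}(\delta_i-b_i)\mid W]\le\eta^2$.
\end{assumption}

Let $q_i$ be the distribution proportional to $p^*e^{b_i}$, and let $\bar q=\frac1N\sum_iq_i$. The group bias of \citet{wash} is $B=\|\bar q-p^*\|_\infty$.

\begin{theorem}
Suppose that Assumption~\ref{ass:group} holds, and let $0<\beta<1$. With probability at least $1-\beta$,
\[
\TV(\bar p_N,\bar q)\le\varepsilon':=4e^2\sqrt{\frac{2\log(|\V|/\beta)}{N}}+4e^4\eta^2,
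\]
and consequently $\|\bar p_N-p^*\|_\infty\le\varepsilon'+B$.
\end{theorem}

\begin{proof}
We condition on $W$ throughout, so that the $q_i$ are fixed. We have $q_i=w_ip^*$, where $w_i(v)=e^{b_i(v)}/\sum_up^*(u)e^{b_i(u)}$ lies in $(0,e^2]$. The functions $f_i=\delta_i-b_i$ are independent, have mean zero and satisfy $\|f_i\|_\infty\le2$. Put
\[
L_i(v)=\log\sum_uq_i(u)e^{f_i(u)}-f_i(v).
\]
Then $p_i(v)=q_i(v)e^{-L_i(v)}$ and $|L_i(v)|\le4$.

\medskip\noindent\textbf{Step 1: The mean of the log-ratio.}
For $|y|\le4$, the exponential series gives $e^y\le1+y+4y^2$, since $(e^4-5)/16<4$. The calculation in Step~1 of Appendix~\ref{app:main}, applied to $q_i$ and $f_i$, therefore yields $\E[L_i(v)]\le4\E[\Var_{q_i}(f_i)]$. Moreover,
\[
\Var_{q_i}(f_i)=\min_{a\in\mathbb R}\sum_uq_i(u)(f_i(u)-a)^2\le e^2\Var_{p^*}(f_i).
\]
Hence $\E[L_i(v)]\le4e^2\eta^2$.

\medskip\noindent\textbf{Step 2: No token loses much.}
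Apply~\eqref{eq:hoeffding} to $X_i=w_i(v)L_i(v)$, with $c=4e^2$, $\mu=4e^4\eta^2$ and $\alpha=\beta/|\V|$. By a union bound, with probability at least $1-\beta$ every token satisfies
\[
\bar q(v)-\bar p_N(v)
=\frac1N\sum_{i=1}^N q_i(v)\bigl(1-e^{-L_i(v)}\bigr)
\le\frac{p^*(v)}N\sum_{i=1}^Nw_i(v)L_i(v)
\le\varepsilon'p^*(v).
\]

\medskip\noindent\textbf{Step 3: Conservation of mass.}
Summing over a set and over its complement gives $\TV(\bar p_N,\bar q)\le\varepsilon'$. The probability bound holds for almost every value of $W$, and so it holds unconditionally. The last claim follows from the triangle inequality.
\end{proof}

\end{document}
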